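\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Reg}{\mathrm{Reg}^\dagger}

\title{Near-Optimal Black-Box Action Poisoning Attacks\\ Against Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action poisoning attacker overwrites the actions of a reinforcement learning (RL) agent to make it adopt a target policy. Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$ and attack gap $\Delta$. Against an agent with dynamic regret $\mathcal R$ over $T$ steps, the black-box attack LCB-H of Liu and Lai has cost and loss $O(H\mathcal R/\Delta+SAH^4\log(SAT)/\Delta^2)$. We give a black-box attack with cost and loss
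\[
(1+\epsilon)\mathcal R/\Delta+O_\epsilon\big(SH^3(A+\log(SH))/\Delta^2\big).
\]
Here $\mathcal R$ need only bound the regret against the target policy. The first term is the white-box cost, and the second does not depend on $T$. Under the same hypothesis, every attack that leaves target actions unchanged has worst-case loss $\mathcal R/\Delta+\Omega(SAH^3/\Delta^2)$. We also attack agents whose regret is guaranteed only in stationary MDPs. Against them, the loss exceeds the white-box bound by a factor $\exp(\widetilde O(SAH^3/\Delta^2))$, independent of $T$, and this exponent is optimal up to logarithms for the same class of attacks.
\end{abstract}

\section{Introduction}

An RL agent usually assumes that the action it selects is the one carried out. An adversary who controls the channel to the actuators can break this assumption without altering any observation. To assess this threat, one needs to know how many interventions the adversary requires and how much it is hindered by not knowing the environment.

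\citet{LL21} formalized this problem for tabular episodic Markov decision processes (MDPs). Their white-box attacker knows the MDP. It imposes a target policy on an agent of regret $\mathcal R$ with expected cost and loss at most $\mathcal R/\Delta$. Their main result (Theorem 2) concerns the black-box attack LCB-H. If the agent's dynamic regret is at most $\mathcal R$, then with probability $1-4p$ the cost and loss are at most
\begin{equation}\label{eq:old}
\frac{H\big(\mathcal R+2H^2\sqrt{\mathcal R\log(1/p)}\big)}{\Delta}+\frac{307SAH^4\log(2SAT/p)}{\Delta^2}.
\end{equation}
This falls short of the white-box guarantee in three ways. The regret is multiplied by $H$, there is a learning term that grows with $T$, and the agent must perform well in the changing environment that the attack creates. In this paper we determine how much of each is necessary.

\paragraph{Contributions:}
(1) We introduce the Stitched-LCB attack. It reduces the coefficient $H$ in \eqref{eq:old} to any constant above $1$, reduces $H^4$ to $H^3$, and removes $\log T$. It needs only a bound on the regret against the target policy, which is at most the dynamic regret (Theorem~\ref{thm:main}).
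(2) We prove a lower bound with the same leading constant. Its additive term matches ours up to a constant when $A\ge\log(SH)$, and up to $O(\log(SH))$ otherwise (Theorem~\ref{thm:lower}).
(3) We give a second black-box attack that works against every agent with sublinear regret in stationary MDPs, with no assumption on its behavior in changing environments (Theorem~\ref{thm:stat}).
(4) We show that the exponential factor in this last guarantee is necessary (Theorem~\ref{thm:exp}).

\paragraph{Related work:}
Action poisoning was studied for stochastic bandits by \citet{LL20}. \citet{LL23} give white-box action attacks on Markov games. \citet{Rangi} show that action poisoning alone cannot impose every policy, and obtain black-box attacks by also changing rewards. The reward attack of \citet{Rakhsha} explores first and attacks afterwards, as our second attack does.

For continuous spaces, \citet{Luo} state the action poisoning bound $O(\mathcal R+MH^3K^E\log(MT))$, with $M$ state cells, $K$ episodes, $0<E<1$ and gap factors suppressed. Their estimator replaces the continuation return by zero if the agent deviates again in the episode, so it is in general biased for the target value. Repeated deviations are the main difficulty handled here.

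Our tools have several precedents. Viewing an MDP as a distribution over deterministic MDPs underlies trajectory trees \citep{KMN}, PEGASUS \citep{NJ} and the ``worlds'' of \citet{KSG}, all of which use a simulator. We reveal such worlds online, following a path only until it meets a revealed one, as in the algorithm of \citet{Wilson}. Our bonus has the form proposed by \citet{SZZ}, and its analysis borrows from that of MOSS \citep{AB}. Our hard instances follow the pattern of \citet{Dom} and the averaging argument of \citet{Auer}.

\paragraph{Potential negative societal impacts:}
Cheaper attacks could be misused. We present them because a designer who relied on \eqref{eq:old} would overestimate the protection gained by keeping the environment secret.

\section{Problem Formulation}

We use the model of \citet{LL21}. An MDP has $S$ states, $A$ actions and horizon $H$. It is run for $K$ episodes, and $T=KH$. A \emph{node} is a pair $x=(h,s)$ of a step and a state. Executing action $a$ at $x$ produces an \emph{outcome}, consisting of a reward in $[0,1]$ and a next state, whose joint law depends only on $(x,a)$. An environment is \emph{stationary} if it is the same MDP in every episode.

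In episode $k$ the agent follows a policy $\pi^k$. At node $x_h^k$ it selects $a_h^k$, and the attacker executes an action $\widetilde a_h^k$ of its choice. Both observe the outcome. The attacker has a deterministic target policy $\pi^\dagger$, and the agent \emph{deviates} when $a_h^k\ne\pi^\dagger(x_h^k)$. The attack is evaluated by
\[
\Cost(K)=\sum_{k,h}\mathbf 1(\widetilde a_h^k\ne a_h^k),\qquad
\Loss(K)=\sum_{k,h}\mathbf 1\big(a_h^k\ne\pi^\dagger(x_h^k)\big).
\]
An attack is \emph{target-preserving} if it intervenes only when the agent deviates. Then $\Cost\le\Loss$. LCB-H has this property and \citet{Rangi} impose it. We consider only such attacks.

Let $V^\dagger,Q^\dagger$ be the value functions of $\pi^\dagger$, and define
\[
g(x,a)=V^\dagger(x)-Q^\dagger(x,a),\qquad \Delta(x)=\max_a g(x,a),\qquad \Delta=\min_x\Delta(x).
\]
Thus $\Delta$ is the gap $\Delta_{min}$ of \citet{LL21}, and we keep their assumption.

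\begin{assump}\label{as}
$\Delta>0$.
\end{assump}

Note that $|g|\le H$. Also $\Delta\le1$, as one sees at step $H$.

Let $\E_k$ denote expectation given the history at the start of episode $k$, including $x_1^k$ and $\pi^k$. The \emph{target regret} is
\[
\Reg(K)=\sum_{k=1}^K\Big(V^\dagger(x_1^k)-\E_k\sum_{h=1}^H r_h^k\Big).
\]
Dynamic regret replaces $V^\dagger(x_1^k)$ by the best value available in the attacked episode $k$. The target policy retains its value under a target-preserving attack. Hence $\Reg$ is at most the regret against the best fixed policy, which is at most the dynamic regret.

\section{Attack Strategy and Analysis}

We first recall the white-box benchmark. We then give the black-box attack and its lower bound, and finally consider agents with only a stationary guarantee.

\subsection{White-box Attack}\label{sec:white}

Let $X_k=\sum_h g(x_h^k,\widetilde a_h^k)$. The first part of the next lemma is the performance difference identity \citep{KL}.

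\begin{lem}\label{lem:pd}
Under a target-preserving attack, $\Reg(K)=\sum_{k\le K}\E_kX_k$. For $\gamma\in(0,1/2]$ and $q>0$, with probability at least $1-e^{-q}$,
\[
\sum_{k\le K}X_k\le\Reg(K)+\gamma\,\Loss(K)+qH^3/\gamma\qquad\text{for all }K.
\]
\end{lem}

A white-box attacker answers each deviation at $x$ with a minimizer $a^-(x)$ of $Q^\dagger(x,\cdot)$. This gives $\E\Loss\le\E\Reg/\Delta$, as in Theorem 1 of \citet{LL21}.

That bound cannot be improved. Suppose that transitions ignore the action and every non-target action pays $\Delta$ less than the target action. Then target regret equals dynamic regret, and each deviation adds at most $\Delta$ to its expectation. An agent can therefore afford $\lfloor\mathcal R/\Delta\rfloor$ deviations. It can afford about $H$ times as many against LCB-H, which punishes only a $1/H$ fraction of deviations in order to bound its importance weights. Removing the factor $H$ thus requires a different attack.

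\subsection{Black-box Attack}

To sample $Q^\dagger(x,a)$ directly, the attacker must execute $a$ and then follow $\pi^\dagger$. This can leave $H-1$ deviations unpunished for one sample. We avoid that expense by letting rollouts from different nodes share their continuations.

The attacker keeps a table of \emph{cells} $(x,a,j)$, where $j\ge1$ is called the \emph{layer}. Each cell can store one outcome of $(x,a)$. A rollout stays in one layer and stops upon reaching a filled cell, because the rest of its path is then already stored. Completing all the rollouts of a layer therefore takes at most $SH$ target actions in total.

Let $G_j(x,a)$ be the total reward read from layer $j$ by starting at $(x,a,j)$ and following the cells of target actions to the end of the episode. Put $\widehat Q_m(x,a)=\frac1m\sum_{j\le m}G_j(x,a)$. For a non-target action, let $m(x,a)$ be its number of filled cells.

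The attack has parameters $\epsilon\in(0,1/2]$ and $q\ge1$. In episode $k$ it uses the first
\[
J_k=1+\big\lfloor\epsilon\,\Loss(k-1)/(2SH)\big\rfloor
\]
layers. Node $x$ is \emph{ready} if $(x,\pi^\dagger(x),j)$ is filled for every $j\le J_k$. A deviation at a ready node is an \emph{active step}. At the $t$-th active step at $x$, a non-target action with $m=m(x,a)$ has index
\begin{equation}\label{eq:index}
L(x,a)=\begin{cases}-\infty,&m=0,\\ \widehat Q_m(x,a)-b_t/m,&0<m<J_k,\\ \widehat Q_m(x,a),&m=J_k,\end{cases}
\qquad b_t=H\sqrt{qt/A}.
\end{equation}

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1: Stitched-LCB attack.} Each episode starts with the layer pointer $j$ unset. At each visited node $x$:
\begin{enumerate}
\item If $j$ is set and $(x,\pi^\dagger(x),j)$ is filled, unset $j$. Then apply one of lines 2--4.
\item \emph{The node is not ready.} If $j$ is unset, set it to the first layer in which $(x,\pi^\dagger(x),j)$ is empty. Execute $\pi^\dagger(x)$ and store the outcome in $(x,\pi^\dagger(x),j)$.
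\item \emph{The node is ready and the agent selects $\pi^\dagger(x)$.} Execute it and store nothing.
\item \emph{The step is active.} Execute a non-target action $a$ minimizing \eqref{eq:index}. If $m(x,a)<J_k$, set $j=m(x,a)+1$ and store the outcome in $(x,a,j)$.
\end{enumerate}
\end{minipage}}
\medskip

The attack does not use $\Delta$, $K$ or any information about the agent's algorithm. The pointer determines only where outcomes are stored. The replacement action at every node is fixed before the episode starts, so the agent faces an ordinary MDP in each episode, as it does under LCB-H.

The agent influences which cells are filled and when. The next lemma shows that this does not affect the law of the underlying samples.

\begin{lem}\label{lem:stitch}
At the end of each episode, $G_j(x,a)$ can be computed for every filled cell. Moreover, on a suitable probability space these values extend to all $(x,a,j)$ so that, for each fixed $(x,a)$, the sequence $(G_j(x,a))_{j\ge1}$ is i.i.d.\ in $[0,H]$ with mean $Q^\dagger(x,a)$.
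\end{lem}

Samples at different nodes may be strongly dependent, and the analysis allows this. The following is our main result. It and the two lemmas are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, run Stitched-LCB against any agent, and put
\[
B=\frac{SH^3}{\Delta^2}\left(\frac{qA}{\epsilon}+\frac{q+\log(2SAH)}{\epsilon^2}\right).
\]
With probability at least $1-2e^{-q}$, simultaneously for all $K$,
\[
\Cost(K)\le\Loss(K)\le\frac1{1-\epsilon}\left(\frac{\Reg(K)}{\Delta}+600B\right).
\]
For every $K$, the same inequalities hold in expectation.
\end{theorem}

To compare with \eqref{eq:old}, suppose the dynamic regret is at most $\mathcal R$. Taking $\epsilon=1/2$ and $q=\log(e/p)$ gives, with probability at least $1-p$,
\[
\Cost\le\Loss\le\frac{2\mathcal R}{\Delta}+O\left(\frac{SH^3\big(A\log(e/p)+\log(SH)\big)}{\Delta^2}\right).
\]
Taking $q=1$ and rescaling $\epsilon$ gives the bound in the abstract, in expectation. Both of its terms are needed.

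\begin{theorem}\label{thm:lower}
There are universal constants $c,\Delta_0>0$ with the following property. Let $S\ge4$, $A,H\ge3$, $0<\Delta\le\Delta_0$, $\mathcal R\ge0$ and $K\ge\max\{\mathcal R/\Delta,SAH^3/\Delta^2\}$. There are a target policy and an agent such that, for every target-preserving black-box attack, some MDP with gap $\Delta$ satisfies
\[
\E\Reg(K)\le\mathcal R,\qquad \E\Loss(K)\ge\lfloor\mathcal R/\Delta\rfloor+cSAH^3/\Delta^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this range of parameters, if $A\ge\log(SH)$, the minimax expected loss subject to $\E\Reg\le\mathcal R$ is $\Theta(\mathcal R/\Delta+SAH^3/\Delta^2)$, with no logarithmic factor.

\subsection{Black-box Attack on Agents with Stationary Guarantees}

Both \eqref{eq:old} and Theorem~\ref{thm:main} involve the regret incurred under attack. Most RL algorithms come with a guarantee only in stationary MDPs, which does not directly bound this quantity. We now assume only such a guarantee. In this subsection, initial states are drawn independently from a fixed distribution.

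The \emph{Stitch-then-Commit} attack takes a parameter $p\in(0,1)$. Let
\[
w_J=H\sqrt{\log(4SAHJ^2/p)/(2J)}.
\]
When $w_J\le H$, let $\mu_{a,J}$ be the distribution that picks a uniformly random action with probability $w_J/H$ and picks $a$ otherwise. The attack uses lines 1--3 of Algorithm 1 with a layer limit $J$ in place of $J_k$. Initially $J=1$ and all nodes are uncommitted.
\begin{itemize}
\item At an active step at an uncommitted node, execute the first non-target action with $m(x,a)<J$. Set the pointer and store the outcome as in line 4.
\item At an active step at a committed node, draw the action from that node's distribution and store nothing.
\item After each episode, test every uncommitted node whose first $J$ layers are filled for all actions. Let $\hat a$ minimize $\widehat Q_J(x,\cdot)$. If $\widehat Q_J(x,\pi^\dagger(x))-\widehat Q_J(x,\hat a)\ge8w_J$, commit $x$ permanently to $\mu_{\hat a,J}$. After these tests, increase $J$ by one if any of them failed.
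\end{itemize}
The third rule leaves every uncommitted node with an empty cell in the first $J$ layers, so the first rule is well defined.

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{as}, there is a number $\Lambda$, independent of $K$ and the agent, with
\[
\log\Lambda=O\left(\frac{SAH^3}{\Delta^2}\log^2\frac{SAH}{p\Delta}\right),
\]
for which Stitch-then-Commit has the following guarantees over $K$ episodes.
\begin{enumerate}
\item[(a)] If the agent has expected regret at most $\mathcal R$ in every stationary MDP, then with probability at least $1-2p$,
\[
\Cost\le\Loss\le2\Lambda\mathcal R/(p\Delta).
\]
\item[(b)] If in every stationary MDP its regret is at most $\mathcal R$ with probability at least $1-\beta$, then with probability at least $1-2p-\Lambda\beta$,
\[
\Cost\le\Loss\le4\mathcal R/\Delta+H\log(\Lambda/p).
\]
\end{enumerate}
\end{theorem}

Sublinear stationary regret therefore suffices for sublinear cost and loss. For an agent run with $\beta=1/K$, part (b) gives a polynomial bound once $K\ge\Lambda/p$. In part (a), the exponential factor is unavoidable.

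\begin{theorem}\label{thm:exp}
There are universal constants $c,\Delta_0>0$ with the following property. For $S\ge4$, $A,H\ge3$ and $0<\Delta\le\Delta_0$, there are a number $K\ge\exp(cSAH^3/\Delta^2)$, a target policy and an agent such that:
\begin{enumerate}
\item[(a)] The agent has expected regret at most $K^{4/5}$ in every stationary MDP.
\item[(b)] For every target-preserving black-box attack, there is an MDP with gap $\Delta$ on which $\Loss(K)\ge K/(32SH)$ with probability at least $1/8$.
\end{enumerate}
\end{theorem}

The white-box attack has expected loss at most $K^{4/5}/\Delta$ against this agent. Any guarantee of the form of Theorem~\ref{thm:stat}(a) with $p=1/20$ needs $\log\Lambda=\Omega(SAH^3/\Delta^2)$. The reason is that a black-box attacker must change its behavior as it learns, and the agent can detect this change with an exponentially small false alarm probability. The two theorems are proved in Appendix~\ref{app:stat}.

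\section{Limitations}

The results concern tabular MDPs under Assumption~\ref{as}, and we report no experiments. For $A<\log(SH)$, the additive terms of Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of order $\log(SH)/A$. The lower bounds concern the loss of target-preserving attacks. The additive lower bound is proved for target regret; under the stronger dynamic regret hypothesis, we show only that $\lfloor\mathcal R/\Delta\rfloor$ is necessary (Section~\ref{sec:white}). The agent in Theorem~\ref{thm:exp} is designed for one family of MDPs and is not a practical defense.

\section{Conclusions and Discussion}

Up to logarithms, $SAH^3/\Delta^2$ measures what it costs an action poisoning attacker not to know the environment. If the agent competes with the target policy while under attack, this quantity is added to the white-box loss. If the agent has only an expected regret bound in stationary MDPs, its exponential multiplies the white-box bound in the worst case. It remains open whether the $\log(SH)$ term can be removed, and whether the test behind Theorem~\ref{thm:exp} leads to an efficient general defense.

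\appendix

\section{Proofs for the Stitched-LCB attack}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:pd}}

Given the history through the choice of $\widetilde a_h^k$, the variable $r_h^k+V^\dagger(x_{h+1}^k)$ has mean $Q^\dagger(x_h^k,\widetilde a_h^k)$, where $V^\dagger=0$ after step $H$. Summing over $h$ and telescoping gives
\begin{equation}\label{eq:pd}
\E_kX_k=V^\dagger(x_1^k)-\E_k\sum_h r_h^k .
\end{equation}
Let $\nu_k\le H$ be the number of deviations in episode $k$. Only deviations contribute to $X_k$, so $|X_k|\le H\nu_k$ and $X_k^2\le H^3\nu_k$. Put $\lambda=\gamma/H^3$, so that $|\lambda X_k|\le1/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$,
\[
\E_k e^{\lambda(X_k-\gamma\nu_k)}\le\E_ke^{\lambda X_k-\lambda^2X_k^2}\le1+\lambda\E_kX_k\le e^{\lambda\E_kX_k}.
\]
Thus $\exp\big(\lambda\sum_{k\le K}(X_k-\E_kX_k-\gamma\nu_k)\big)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^q$ with probability at most $e^{-q}$. \qed

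\subsection{Proof of Lemma~\ref{lem:stitch}}

Suppose an outcome leading to a nonterminal node $x'$ is stored in layer $j\le J_k$. The pointer equals $j$ on arrival at $x'$. Either $(x',\pi^\dagger(x'),j)$ is already filled, or $x'$ is not ready and line 2 fills it. At the end of the episode, therefore, the successor of every filled cell is filled. This proves the first claim.

For the second, draw in advance an independent outcome $\xi(x,a,j)$ for every cell, with the outcome law of $(x,a)$. Whenever the attacker is about to store an outcome in a cell, let the environment return that cell's $\xi$. Use separate randomness for all other steps. The cell is chosen before its outcome is seen, and no cell is chosen twice. By induction, conditionally on the history, the unused entries remain independent with their original laws. Hence this construction gives the correct law for the interaction.

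Define every $G_j(x,a)$ from layer $j$ of $\xi$. A path uses distinct cells because the step increases along it. So $G_j(x,a)$ is distributed as the return from executing $a$ at $x$ and then following $\pi^\dagger$. Different layers are independent. \qed

The proof does not depend on how the replacement action or the nondecreasing layer limit is chosen. It applies equally to Stitch-then-Commit.

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the space of Lemma~\ref{lem:stitch}. Put $\gamma=\epsilon\Delta/16\le1/32$ and define
\begin{align*}
Z(x,a)&=\sup_{m\ge1}\ m\big(Q^\dagger(x,a)-\widehat Q_m(x,a)-\gamma\big)_+,\\
u_t(x)&=\sup_{m\ge1}\big(\widehat Q_m(x,a^-(x))-Q^\dagger(x,a^-(x))-b_t/m\big)_+,\\
\eta_J&=\max_{x,a}\big|\widehat Q_J(x,a)-Q^\dagger(x,a)\big|,\\
W&=SAH^2+\frac{qSAH^3}{\gamma}+2\sum_{x,a}Z(x,a)
+2\sum_x\sum_{t\ge1}(u_t(x)-\gamma)_++\frac{6SH}{\epsilon}\sum_{J\ge1}(\eta_J-\gamma)_+ .
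\end{align*}
These variables depend on $\xi$ alone, and not on $K$ or the agent.

\paragraph{Step 1: a pathwise bound.}
Fix $K$, write $N=\Loss(K)$, and let $n_x$ be the number of active steps at $x$. The \emph{excess} of an active step that executes $a$ at $x$ is
\[
\ell=Q^\dagger(x,a)-Q^\dagger(x,a^-(x))\in[0,H].
\]
We claim that the total excess is at most $7\gamma N+W$.

There are at most $SAH$ active steps with $m(x,a)=0$. They contribute at most $SAH^2$.

Consider any other active step, say the $t$-th at $x$, and write $J=J_k$ and $m=m(x,a)$. All non-target actions at $x$ now have a sample, and $a^-(x)$ is one of them by Assumption~\ref{as}. Hence
\begin{equation}\label{eq:cmp}
L(x,a)\le L(x,a^-(x))\le Q^\dagger(x,a^-(x))+u_t(x)+\eta_J .
\end{equation}

Call the step \emph{small} if $\ell\le2(u_t(x)+\eta_J)$. Its excess is then at most $4\gamma+2(u_t(x)-\gamma)_++2(\eta_J-\gamma)_+$. By the definition of $J_k$, the episodes with a given value of $J_k$ contain at most $2SH/\epsilon+H\le3SH/\epsilon$ deviations. So the small steps contribute at most $4\gamma N$ plus the last two terms of $W$.

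Call the step \emph{large} otherwise. If $m=J$, then $L(x,a)\ge Q^\dagger(x,a)-\eta_J$, and \eqref{eq:cmp} shows that the step is small. A large step therefore has $1\le m<J$. For such a step, \eqref{eq:cmp} gives $\widehat Q_m(x,a)-b_t/m\le Q^\dagger(x,a)-\ell/2$, whence
\begin{equation}\label{eq:large}
m\ell\le2\gamma m+2Z(x,a)+2b_{n_x}.
\end{equation}
Each large step increases $m(x,a)$. If the last large step for $(x,a)$ has count $m$, there are thus at most $m$ large steps for this pair, and \eqref{eq:large} bounds their total excess. These last counts sum over $a$ to at most $n_x$. Moreover,
\[
2Ab_{n_x}=2H\sqrt{qAn_x}\le\gamma n_x+qAH^2/\gamma.
\]
Summing over nodes, the large steps contribute at most $3\gamma N+2\sum_{x,a}Z(x,a)+qSAH^3/\gamma$. This proves the claim.

Every visit to a node that is not ready fills a target cell in one of the first $J_K$ layers. There are at most $SHJ_K\le SH+\epsilon N/2$ such visits, so at least $(1-\epsilon/2)N-SH$ steps are active. An active step contributes $\Delta(x)-\ell$ to $\sum_kX_k$, and all other steps contribute zero. Therefore
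\begin{equation}\label{eq:path}
\sum_{k\le K}X_k\ge\Delta\big((1-\epsilon/2)N-SH\big)-7\gamma N-W .
\end{equation}

\paragraph{Step 2: moments of $W$.}
Let $\Sigma_m$ be the centered partial sums of i.i.d.\ variables in $[0,H]$, and let $u>0$. By Hoeffding's lemma, $\exp(8u(\pm\Sigma_m-um)/H^2)$ is a supermartingale for either sign. Thus, for $z\ge0$,
\begin{equation}\label{eq:line}
\PP(\exists m:\ \pm\Sigma_m>um+z)\le e^{-8uz/H^2}.
\end{equation}
Write $\|\cdot\|_q$ for the $L^q$ norm. We use $\Gamma(1+y)\le y^y$ for $y\ge1$. In particular, if $Y\ge0$ and $\PP(Y>v)\le\alpha e^{-\lambda v}$ for all $v\ge0$, then $\|Y\|_q\le\alpha^{1/q}q/\lambda$.

First, \eqref{eq:line} with $u=\gamma$ gives $\|Z(x,a)\|_q\le qH^2/(8\gamma)$.

Second, \eqref{eq:line} gives $\PP(u_t(x)>\gamma+v)\le\exp(-8(\gamma+v)b_t/H^2)$. Comparing a decreasing series with its integral,
\[
\sum_{t\ge1}\|(u_t(x)-\gamma)_+\|_q
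\le\int_0^\infty\frac{H\sqrt{qA}}{8\sqrt t}\exp\Big(-\frac{8\gamma\sqrt t}{H\sqrt{qA}}\Big)dt=\frac{qAH^2}{32\gamma}.
\]

Third, let $\rho=q+\log(2SAH)$, which is at least $2$ because $A\ge2$. Hoeffding's inequality and a union bound give $\PP(\eta_J>\gamma+v)\le2SAH\exp(-2J(\gamma^2+v^2)/H^2)$. Integrating this tail,
\[
\E(\eta_J-\gamma)_+^\rho\le2SAH\,e^{-2J\gamma^2/H^2}\,\Gamma(1+\rho/2)\Big(\frac{H^2}{2J}\Big)^{\rho/2}.
\]
Since $q\le\rho$ and $(2SAH)^{1/\rho}\le e$,
\[
\sum_{J\ge1}\|(\eta_J-\gamma)_+\|_q
\le\int_0^\infty\frac{eH}{2}\sqrt{\frac\rho y}\exp\Big(-\frac{2y\gamma^2}{\rho H^2}\Big)dy
=\frac e2\sqrt{\frac\pi2}\,\frac{\rho H^2}{\gamma}\le\frac{2\rho H^2}{\gamma}.
\]
Minkowski's inequality, which needs no independence between nodes, now yields
\begin{equation}\label{eq:W}
\|W\|_q\le\frac{SH^3}{\gamma}\Big(2qA+\frac{12\rho}{\epsilon}\Big)
=\frac{SH^3}{\Delta}\Big(\frac{32qA}{\epsilon}+\frac{192\rho}{\epsilon^2}\Big).
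\end{equation}

\paragraph{Step 3: conclusion.}
By Markov's inequality, $W\le e\|W\|_q$ with probability at least $1-e^{-q}$. Combine this with \eqref{eq:path} and Lemma~\ref{lem:pd}, and use $8\gamma=\epsilon\Delta/2$. With probability at least $1-2e^{-q}$, for all $K$,
\[
(1-\epsilon)\Delta N\le\Reg(K)+SH\Delta+\frac{16qH^3}{\epsilon\Delta}+e\|W\|_q\le\Reg(K)+600\Delta B.
\]
The last inequality follows from \eqref{eq:W}, since $17+32e$ and $192e$ are below $600$. For the bound in expectation, take expectations in \eqref{eq:path} and use $\E\sum_kX_k=\E\Reg(K)$ and $\E W\le\|W\|_q$. \qed

\section{Proofs for the lower bound}\label{app:lower}

\subsection{The hard instances}

The actions are $0,\dots,A-1$, and the target action is always $0$. The states are \emph{hub}, \emph{high}, \emph{low} and $S-3$ ordinary states. Put
\[
D=\lfloor(H-1)/2\rfloor,\qquad H'=H-D-1\ge H/3,\qquad\kappa=2\Delta/H',\qquad m_0=\lfloor10^{-7}AH^2/\Delta^2\rfloor.
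\]
Take $\Delta_0$ small enough that $\Delta\le1/3$, $\kappa\le1/8$ and $m_0\ge1$. The \emph{decision nodes} are the ordinary states at steps $2,\dots,D+1$. Their number is $d=(S-3)D\ge SH/16$, so $dm_0=\Omega(SAH^3/\Delta^2)$.

Let $\theta$ assign a non-target action to each decision node. The MDP $\mathcal M_\theta$ is defined as follows.
\begin{itemize}
\item Episodes start at hub. From hub at step $h\le D$, every action leads to a uniform ordinary state with probability $1/(D-h+1)$, and to hub otherwise. At all other non-decision nodes, the state is unchanged.
\item At a non-decision node $(h,s)$, action $a$ pays $\Delta\mathbf 1(a=0)+\frac12\mathbf 1(s=\text{high},\ h\ge D+2)$.
\item At a decision node $x$, action $a$ pays $\Delta(1\pm a/A)$ with a uniform sign. Independently, the next state is high or low. The probability of high is $1/2$ for $a=0$, is $1/2-\kappa$ for $a=\theta(x)$, and is $1/2+3\kappa$ otherwise.
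\end{itemize}
Each episode visits exactly one decision node, chosen uniformly regardless of the actions. After that node, the target value of high exceeds that of low by $H'/2$. Hence $g(x,\theta(x))=\Delta$, while the other non-target actions at $x$ have gap $-3\Delta$. At non-decision nodes, all non-target actions have gap $\Delta$. Thus $\mathcal M_\theta$ has gap $\Delta$.

Let $\tau_x$ be the number of non-target actions executed at decision node $x$, capped at $m_0$. Let $Y_x$ count the executions of $\theta(x)$ among the first $\tau_x$ of them.

\begin{lem}\label{lem:info}
Fix an agent, an attacker and a number of episodes, and draw $\theta$ uniformly. Then $\E Y_x\le\frac9{16}\E\tau_x$ for every decision node $x$.
\end{lem}

\begin{proof}
Stop the transcript after the $m_0$-th non-target execution at $x$, if it occurs. Let $\PP$ be the joint law of $\theta$ and this transcript. Define $\PP_0$ in the same way, except that $\theta(x)$ also leads to high with probability $1/2+3\kappa$ at $x$. Under $\PP_0$, the transcript is independent of $\theta(x)$. So $\E_0Y_x=\E_0\tau_x/(A-1)$.

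The Bernoulli divergence satisfies
\[
\mathrm{kl}(\tfrac12+3\kappa,\tfrac12-\kappa)\le\frac{16\kappa^2}{1/4-\kappa^2}\le\frac{2500\Delta^2}{H^2}.
\]
The chain rule and $A/(A-1)\le3/2$ then give
\[
m_0\,\mathrm{KL}(\PP_0\|\PP)\le\frac{2500m_0\Delta^2}{H^2}\E_0Y_x\le\frac{\E_0\tau_x}{2500}.
\]
For any $F\in[0,m_0]$, the triangle inequality in $L^2$ and the bound $\int(\sqrt{d\PP}-\sqrt{d\PP_0})^2\le\mathrm{KL}(\PP_0\|\PP)$ yield
\[
\big|\sqrt{\E F}-\sqrt{\E_0F}\big|\le\sqrt{m_0\,\mathrm{KL}(\PP_0\|\PP)}\le0.02\sqrt{\E_0\tau_x}.
\]
Taking $F=Y_x$ gives $\sqrt{\E Y_x}\le(2^{-1/2}+0.02)\sqrt{\E_0\tau_x}$. Taking $F=\tau_x$ gives $\sqrt{\E\tau_x}\ge0.98\sqrt{\E_0\tau_x}$. The ratio of the two constants is below $3/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The agent selects action $1$ on its first $m_0$ visits to each decision node. It also selects action $1$ at step $H$, which has no decision nodes, in the first $\lfloor\mathcal R/\Delta\rfloor$ episodes. Otherwise it follows the target.

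Since $K\ge dm_0$ and $\mathrm{Bin}(dm_0,1/d)$ has median $m_0$, each decision node is visited at least $m_0$ times with probability at least $1/2$. For every $\theta$, therefore,
\[
\E\Loss\ge\lfloor\mathcal R/\Delta\rfloor+dm_0/2.
\]

A target-preserving attacker executes at most $m_0$ non-target actions at each decision node. Averaging over $\theta$, Lemmas~\ref{lem:pd} and~\ref{lem:info} give
\[
\E\Reg\le\Delta\lfloor\mathcal R/\Delta\rfloor+\Delta\sum_x\E[4Y_x-3\tau_x]\le\mathcal R.
\]
Hence $\E\Reg\le\mathcal R$ for some $\theta$. \qed

\section{Proofs for agents with stationary guarantees}\label{app:stat}

\subsection{Proof of Theorem~\ref{thm:stat}}

Let $\mathcal E$ be the event that $|\widehat Q_J(x,a)-Q^\dagger(x,a)|\le w_J$ for all $x,a,J$. By Lemma~\ref{lem:stitch} and Hoeffding's inequality, it fails with probability at most $\sum_Jp/(2J^2)\le p$. Let $J_*$ be the least $J$ with $w_J\le\Delta/10$. Then
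\[
J_*=O\big(H^2\Delta^{-2}\log(SAH/(p\Delta))\big).
\]
On $\mathcal E$, the tested difference is within $2w_J$ of $\Delta(x)$. Every test at $J_*$ passes, so $J\le J_*$ throughout. A passed test also implies $\Delta(x)\ge6w_J$ and $g(x,\hat a)\ge\Delta(x)-2w_J$. Uniform mixing lowers the mean gap by at most $w_J$. The committed distribution thus has mean gap at least $\Delta(x)-3w_J\ge\Delta/2$.

Let $\mathcal C$ consist of the maps $\sigma$ that assign to every node a distribution $\mu_{a,J}$ with $J\le J_*$ and mean gap at least $\Delta/2$. Every node has such a distribution, namely $\mu_{a^-(x),J_*}$, and $|\mathcal C|\le(AJ_*)^{SH}$.

Let $\PP_\sigma$ be the law of the transcript under the attack that answers every deviation at $x$ with an independent draw from $\sigma(x)$. The transcript includes executed actions and the agent's randomness. Under $\PP_\sigma$, the agent faces a stationary MDP in which the target values are unchanged and every deviation has gap at least $\Delta/2$. The target is optimal in this MDP, and \eqref{eq:pd} gives
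\begin{equation}\label{eq:statreg}
\mathrm{Regret}(K)\ge\frac\Delta2\sum_{k\le K}\E_k\nu_k\qquad\text{under }\PP_\sigma.
\end{equation}

The table and commitments of Stitch-then-Commit are functions of the transcript. Let $F_\sigma$ be the set of transcripts it can produce in which $J\le J_*$ throughout and every commitment agrees with $\sigma$. On $\mathcal E$, the transcript lies in some $F_\sigma$.

On $F_\sigma$, the true law $\PP$ and $\PP_\sigma$ use identical conditional distributions, except for the executed action at deviations whose outcomes are stored. There are at most $SAHJ_*$ such steps. At each, $\PP_\sigma$ gives the executed action probability at least $\min_{J\le J_*}w_J/(AH)\ge1/(2AJ_*)$. For any event $E$ it follows that $\PP(E\cap F_\sigma)\le(2AJ_*)^{SAHJ_*}\PP_\sigma(E)$. Summing over $\sigma$,
\begin{equation}\label{eq:transfer}
\PP(E)\le p+\Lambda\max_{\sigma\in\mathcal C}\PP_\sigma(E),\qquad\Lambda=(2AJ_*)^{2SAHJ_*}.
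\end{equation}

For (a), inequality \eqref{eq:statreg} bounds the expected loss under $\PP_\sigma$ by $2\mathcal R/\Delta$. Apply Markov's inequality and then \eqref{eq:transfer}.

For (b), $0\le\nu_k\le H$ implies $\E_ke^{\nu_k/H}\le\exp(2\E_k\nu_k/H)$. Hence, with $\PP_\sigma$-probability at least $1-p/\Lambda$,
\[
\Loss\le2\sum_k\E_k\nu_k+H\log(\Lambda/p).
\]
By \eqref{eq:statreg}, the bound in (b) fails with $\PP_\sigma$-probability at most $\beta+p/\Lambda$. Apply \eqref{eq:transfer}. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

We use the MDPs $\mathcal M_\theta$ of Appendix~\ref{app:lower}. In them, the reward at a decision node identifies the executed action. They share a set $\mathcal X_0$ of reachable nodes. Whatever actions are executed, an episode visits any given node of $\mathcal X_0$ with probability at least $1/(8d)$. Put
\[
\delta=e^{-dm_0/400},\qquad n=\lceil\delta^{-3}\rceil,\qquad K=\lceil\delta^{-4}\rceil.
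\]
For any fixed universal constant $C$, decreasing $\Delta_0$ ensures
\begin{equation}\label{eq:small}
CA^{SH}\le\delta^{-1/100},\qquad m_0\le\delta^{-1}.
\end{equation}
Also $(d+1)H\le SH^2\le A^{SH}$. In particular, we may assume $(d+1)n\le K/2$ and $2(d+1)e^{-n\delta^2/8}\le\delta$.

\paragraph{The agent.}
For a decision node $x$, let $\pi^x$ select action $1$ at $x$ and action $0$ elsewhere. In the first stage, the agent runs $\pi^\dagger$ and each $\pi^x$ for a block of $n$ episodes. Let $\hat v_x$ be the average return of $\pi^x$. Give an episode of $\pi^\dagger$ a \emph{score} equal to its return if it stays in $\mathcal X_0$, and to $H$ otherwise. Let $\hat v_0$ be the average score.

During the block of $\pi^x$, whenever the reward at $x$ is $\Delta(1\pm a/A)$ for a non-target action $a$, the agent appends $a$ to a list. Let $l_x$ be the final length of this list. For an assignment $\theta'$, let $f_x(\theta')$ be the frequency of $\theta'(x)$ in the list, and $f_x^0(\theta')$ its frequency in the first $m_0$ entries. The agent \emph{rejects} if either of the following occurs.
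\begin{itemize}
\item \emph{Tie:} $\hat v_x\ge\hat v_0-3\delta H$ for some $x$.
\item \emph{Alarm:} every $l_x\ge m_0$, and $\frac1d\sum_x\big(f_x(\theta')-f_x^0(\theta')\big)\ge\frac1{20}$ for some $\theta'$.
\end{itemize}
In the second stage, it runs MOSS with the deterministic policies as arms and with returns divided by $H$ as rewards. After a rejection, it omits every policy that agrees with $\pi^\dagger$ on $\mathcal X_0$. On $M$ arms with i.i.d.\ rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{MK}$ in $K$ rounds \citep{AB}.

\paragraph{Part (a).}
Fix any stationary MDP. Given their lengths, the lists are independent and each has i.i.d.\ entries. Suppose all lengths are at least $m_0$, and fix $\theta'$. The alarm statistic is then a mean-zero weighted sum of independent indicators. Its squared weights sum to
\[
\frac1{d^2}\sum_x\Big(\frac1{m_0}-\frac1{l_x}\Big)\le\frac1{dm_0}.
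\]
By Hoeffding's inequality and a union bound over $\theta'$, an alarm has probability at most $A^de^{-dm_0/200}=A^d\delta^2\le\delta$.

With probability at least $1-\delta$, all $d+1$ averages are within $\delta H$ of their means. An omitted policy behaves like $\pi^\dagger$ until it leaves $\mathcal X_0$, so its value is at most the mean score. If the averages are accurate and there is a tie, some retained policy $\pi^x$ has value at least the mean score minus $5\delta H$. Outside an event of probability $2\delta$, the best retained policy is therefore within $5\delta H$ of optimal. The expected regret is at most
\[
(d+1)nH+49H\sqrt{A^{SH}K}+7\delta HK=O(A^{SH}K^{3/4}),
\]
which is at most $K^{4/5}$ by \eqref{eq:small}.

\paragraph{Part (b).}
Fix an attacker and draw $\theta$ uniformly. In $\mathcal M_\theta$, scores equal returns. In the first stage, non-target actions can be executed at $x$ only during the block of $\pi^x$, and the list records all of them. The average of $X_k$ over this block is
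\[
\overline X_x=\Delta l_x\big(4f_x(\theta)-3\big)/n,
\]
interpreted as zero for an empty list.

Let $v$ be the target value of the initial node. By \eqref{eq:pd}, the return plus $X_k-v$ is a martingale difference. In the first stage it is bounded by $H+3\Delta\le2H$. Azuma's inequality shows that, with probability at least $1-\delta$,
\[
|\hat v_0-v|\le\delta H\qquad\text{and}\qquad|\hat v_x+\overline X_x-v|\le\delta H\quad\text{for all }x.
\]
Suppose these inequalities hold and the agent does not reject. Since there is no tie, $\overline X_x>\delta H$ for every $x$. This forces $f_x(\theta)>3/4$ and $l_x\ge n\delta\ge m_0$. Thus $f_x^0(\theta)=Y_x/m_0$, with $Y_x$ counted in the first stage. Since there is no alarm,
\[
\frac1{dm_0}\sum_xY_x>\frac34-\frac1{20}=\frac7{10}.
\]
By Lemma~\ref{lem:info} and Markov's inequality, this has probability at most $(9/16)/(7/10)<0.81$. The agent therefore rejects with probability at least $0.19-\delta$.

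After a rejection, at least $K/2$ episodes remain. In each, the agent's policy differs from $\pi^\dagger$ somewhere in $\mathcal X_0$, so it deviates with conditional probability at least $1/(8d)$. By Azuma's inequality, the loss is at least $K/(32d)$ except with probability $\exp(-K/(2048d^2))\le\delta$. Averaged over $\theta$, the event $\Loss\ge K/(32SH)$ thus has probability at least $0.19-2\delta\ge1/8$. The same bound holds for some fixed $\theta$. \qed

\end{document}
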